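\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Proof that Structured Stabilizability\\ Implies Structured Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a proper rational plant and controller that share the sparsity pattern of a transitive acyclic graph. Lessard, Kristalny, and Rantzer proved that if their feedback loop is internally stable, then each has a stabilizable and detectable realization with that same pattern. We give a short and constructive proof of this theorem in its full generality. One formula turns ordinary coprime factors of the diagonal blocks of the plant into sparse coprime factors of the whole plant, and the realization is read off from their columns. The argument needs no Youla parameterization, triangular realization theorem, or auxiliary controller.
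\end{abstract}

\section{Introduction}\label{sec:intro}

The zero blocks of a transfer matrix record which subsystems cannot influence which others. To implement such a system on a network, one wants state-space matrices with the same zero blocks and with no hidden unstable modes. Each requirement is easy to meet alone, but the two can conflict.

For example, take four nodes, with an edge from each of the nodes $1,2$ to each of the nodes $3,4$, and let
\begin{equation}\label{eq:examples}
E=\bmat{0&0&0&0\\0&0&0&0\\1&1&0&0\\1&1&0&0},\qquad
G_a=\frac{1}{s-1}E,\qquad
G_b=\frac{1}{s-1}I+\frac{1}{(s-1)^2}E .
\end{equation}
Realizing each column separately always gives the right zero blocks, but it may duplicate unstable poles. For $G_a$ this cannot be repaired: Lessard, Kristalny, and Rantzer~\cite{lkr} showed that no realization compatible with the graph is both stabilizable and detectable. The column method also fails for $G_b$, where it produces six unstable states. Here, however, the minimal four-state realization $(I+E,I,I,0)$ is compatible with the graph.

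The main theorem of~\cite{lkr} says that a repair is possible whenever the system can be stabilized by a controller with the same sparsity, provided the graph is transitive and acyclic. We reprove it by applying the column method to coprime factors of the plant, which are stable and so have no unstable poles to duplicate. The difficulty is to find factors that are sparse. If $K$ is a sparse stabilizing controller for $G$, and $N_dM_d^{-1}$ is a node-by-node coprime factorization of the block-diagonal part of $G$, then
\[
M=(I-KG)^{-1}(M_d-KN_d),\qquad N=GM
\]
are such factors. They are stable because the loop is stable, and coprime because they are triangular with diagonal parts $M_d$ and $N_d$.

Section~\ref{sec:literature} discusses earlier work and Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:simple} passes from sparse factors to a realization, Section~\ref{sec:main} verifies the formula above and deduces the theorem, and Section~\ref{sec:conclusion} comments on its scope.

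\section{Literature Review}\label{sec:literature}

The theorem is Corollary~14 of~\cite{lkr}. The proof there first builds triangular realizations by recursive Kalman decompositions. These are used to characterize structured stabilizability in state space and to show that the diagonal part of a stabilizing controller is again stabilizing. A structured Youla parameterization and a star-product calculation then show that all structured stabilizing controllers of a realizable plant are realizable. Finally, this is applied with the diagonal controller in the role of the plant. We use none of these steps. We do keep the column-by-column realization of stable systems, found in \cite[Lemma~8]{lkr} and in the work of Vamsi and Elia (see~\cite{ve}), and we write it out where it is needed.

The closest later work is by Rantzer~\cite{rantzer}, who considers realizations with block-diagonal $B$ and $D$ and shows that realizability is preserved by sums, stable products, and inverses. For strictly proper plants, his Theorem~2 states as a consequence that plant and controller are realizable exactly when the closed-loop matrix is. This suggests realizing the stable closed-loop matrix and inverting it. The resulting state matrix, however, carries the unstable poles of both $G$ and $K$. When $K$ is unstable, it has too many unstable eigenvalues to belong to a stabilizable and detectable realization of $G$. The surplus modes must be removed without losing sparsity, and that step is not spelled out in~\cite{rantzer}. We also invert a stable system, but we choose it so that no surplus unstable modes arise. Jensen and Bamieh~\cite{jb} obtain structured realizations of controllers from sparse closed-loop maps, for plants already given in state space.

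Coprime factorizations are a familiar tool in structured control. Qi et al.~\cite{qi} use sparse factors to parameterize controllers for triangular and related patterns. Sab\u{a}u and Martins~\cite{sm} express stabilizability under quadratically invariant constraints through a doubly coprime factorization. They also study factorizations with block-diagonal denominators, which need not exist.

Our formula for $M$ and $N$ combines two known ideas. It applies to $M_d$ and $N_d$ the operator
\[
\bmat{I\\G}(I-KG)^{-1}\bmat{I&-K},
\]
which is the parallel projection onto the graph of the plant; see Doyle, Georgiou, and Smith~\cite{dgs}, and Quadrat~\cite{quadrat} for the algebraic viewpoint. Using it in this way is an instance of the standard lifting of generators of a projective module modulo a nilpotent ideal, here the matrices with zero diagonal blocks. Neither theory is needed to follow the proof.

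\section{Preliminaries}\label{sec:prelim}

\subsection{Systems over Graphs}

The setting is that of~\cite{lkr}. Fix a directed graph on the nodes $1,\dots,p$ with adjacency pattern $\Sc$, and write $j\to i$ for an edge from $j$ to $i$. The graph has all self-loops, is transitive, and has no other directed cycles. Number the nodes so that $j\to i$ implies $j\le i$.

Inputs, outputs, and states are each divided into $p$ blocks, and blocks of size zero are allowed. A block matrix $X$ is \emph{structured} if $X_{ij}=0$ unless $j\to i$. In particular, it is block lower triangular.

\begin{rem}\label{rem:algebra}
Sums and products of conformally partitioned structured matrices are structured, by transitivity. If a structured $X$ is invertible and has the same row and column partition, then $X^{-1}$ is structured, since it is a polynomial in $X$ by the Cayley--Hamilton theorem over $\mathbb{R}$ or $\mathbb{R}(s)$. Triangularity gives $(XY)_{ii}=X_{ii}Y_{ii}$ and $(X^{-1})_{ii}=(X_{ii})^{-1}$.
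\end{rem}

\subsection{Realizability and Stabilizability}

All transfer matrices are real, rational, and proper. A transfer matrix is \emph{stable} if it has no pole with $\re s\ge0$.

\begin{defn}
A structured $G$ is \emph{$\Sc$-realizable} if, for some choice of state blocks, it has a stabilizable and detectable realization whose four real matrices are structured.
\end{defn}

\begin{defn}\label{def:stab}
A controller $K$ \emph{stabilizes} $G$ if $I-G(\infty)K(\infty)$ is invertible and
\[
H=\bmat{I&-G\\-K&I}^{-1}
\]
is stable. A structured $G$ is \emph{$\Sc$-stabilizable} if some structured $K$ stabilizes it.
\end{defn}

Since $\det(I-GK)=\det(I-KG)$, and exchanging $G$ with $K$ only permutes the blocks of $H$, stabilization is symmetric in $G$ and $K$. If $K$ stabilizes $G$, direct multiplication shows that
\begin{equation}\label{eq:H}
H=\bmat{I+GRK&GR\\RK&R},\qquad\text{where } R=(I-KG)^{-1}.
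\end{equation}

\subsection{Coprime Factors}

\begin{defn}\label{def:coprime}
Stable transfer matrices $M,N$, with $M$ square, form a \emph{coprime pair} for $G$ if
\begin{enumerate}[(i)]
\item $N=GM$ and $M(\infty)$ is invertible;
\item whenever $\re\lambda\ge0$, the equations $M(\lambda)v=0$ and $N(\lambda)v=0$ force $v=0$.
\end{enumerate}
The pair is \emph{structured} if $M$ and $N$ are, where $N$ is partitioned like $G$ and both partitions of $M$ are the input partition of $G$.
\end{defn}

We take three facts from textbook linear systems theory \cite[Chapters~3 and~5]{zdg}. None of them involves sparsity.

\begin{prop}\label{prop:classical}
\leavevmode
\begin{enumerate}[(a)]
\item Every stable transfer matrix has a realization with a Hurwitz state matrix.
\item A pair $(C,A)$ is detectable if and only if $Ax=\lambda x$, $Cx=0$, and $\re\lambda\ge0$ force $x=0$.
\item Every transfer matrix has a coprime pair.
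\end{enumerate}
\end{prop}

In (a), any minimal realization will do, and (b) is the PBH test. Part (c) is contained in \cite[Theorem~5.9]{zdg}, which gives explicit factors with $M(\infty)=I$ and $UM+VN=I$ for some stable $U,V$. Evaluating this identity at $\lambda$ gives condition~(ii).

\section{A Simple Case}\label{sec:simple}

We first treat systems that come with structured factors. The construction runs the usual state-feedback formula for coprime factors backwards.

\begin{lem}\label{lem:realize}
If $G$ has a structured coprime pair, then $G$ is $\Sc$-realizable.
\end{lem}

\begin{proof}
Let $(M,N)$ be the pair. Multiplying both factors on the right by the structured constant $M(\infty)^{-1}$, we may assume that $M(\infty)=I$. Put $D=N(\infty)$, which is structured.

For each node $j$, stack the blocks $M_{ij}$ and $N_{ij}$ with $j\to i$ into one stable transfer matrix, and realize it with a Hurwitz state matrix $A_j$:
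\[
\bmat{M_{ij}\\N_{ij}}=\bmat{M_{ij}(\infty)\\D_{ij}}+\bmat{F_{ij}\\C_{ij}}(sI-A_j)^{-1}B_j
\qquad\text{for all $i$ with } j\to i .
\]
Set the remaining blocks of $F$ and $C$ to zero, and let $A=\diag(A_j)$ and $B=\diag(B_j)$. Then $A,B,C,F$ are structured, $A$ is Hurwitz, and
\[
M=I+FX,\qquad N=D+CX,\qquad\text{where } X(s)=(sI-A)^{-1}B .
\]
We claim that the required realization is
\begin{equation}\label{eq:realization}
G=\left[\begin{array}{c|c}A-BF&B\\ \hline C-DF&D\end{array}\right].
\end{equation}
Its matrices are structured by Remark~\ref{rem:algebra}. Since $(sI-A+BF)X=BM$, its transfer matrix is
\[
(C-DF)XM^{-1}+D=(CX-DFX+DM)M^{-1}=NM^{-1}=G .
\]
It is stabilizable because $(A-BF)+BF=A$ is Hurwitz.

For detectability, suppose that $(A-BF)x=\lambda x$ and $(C-DF)x=0$ with $\re\lambda\ge0$. Put $v=-Fx$. Then $(\lambda I-A)x=Bv$, so $x=X(\lambda)v$ because $A$ is Hurwitz. Hence
\[
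M(\lambda)v=v+Fx=0,\qquad N(\lambda)v=Dv+Cx=0 .
\]
Coprimeness gives $v=0$, and so $x=0$.
\end{proof}

\section{Main Results}\label{sec:main}

It remains to produce a structured coprime pair. We factor each diagonal block on its own and let the closed loop supply the off-diagonal blocks.

\begin{thm}\label{thm:factor}
Suppose $G$ and $K$ are structured and $K$ stabilizes $G$. For each node $i$, let $(M_i,N_i)$ be a coprime pair for $G_{ii}$, and put $M_d=\diag(M_i)$ and $N_d=\diag(N_i)$. Then
\begin{equation}\label{eq:factors}
M=(I-KG)^{-1}(M_d-KN_d),\qquad N=GM
\end{equation}
is a structured coprime pair for $G$.
\end{thm}

\begin{proof}
By~\eqref{eq:H}, the matrices $R$, $RK$, $GR$, and $GRK$ are stable. Therefore so are
\[
M=RM_d-RKN_d\qquad\text{and}\qquad N=GRM_d-GRKN_d .
\]
By Remark~\ref{rem:algebra}, $M$ and $N$ are structured, with diagonal blocks
\[
M_{ii}=(I-K_{ii}G_{ii})^{-1}(M_i-K_{ii}G_{ii}M_i)=M_i,\qquad N_{ii}=G_{ii}M_i=N_i .
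\]
In particular, $M(\infty)$ is block triangular with invertible diagonal blocks, so it is invertible.

Suppose that $M(\lambda)v=0$ and $N(\lambda)v=0$ with $\re\lambda\ge0$ and $v\ne0$. Let $v_i$ be the first nonzero block of $v$. By triangularity, the $i$th block rows of these equations read $M_i(\lambda)v_i=0$ and $N_i(\lambda)v_i=0$. This contradicts the coprimeness of $(M_i,N_i)$.
\end{proof}

The theorem of Lessard, Kristalny, and Rantzer follows.

\begin{cor}[Main Result]\label{cor:main}
If a structured $G$ is $\Sc$-stabilizable, then $G$ and all of its structured stabilizing controllers are $\Sc$-realizable.
\end{cor}

\begin{proof}
Let $K$ be any structured controller that stabilizes $G$. Each $G_{ii}$ has a coprime pair by Proposition~\ref{prop:classical}(c), so $G$ is $\Sc$-realizable by Theorem~\ref{thm:factor} and Lemma~\ref{lem:realize}. Since $G$ also stabilizes $K$, the same argument applies to $K$.
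\end{proof}

To illustrate, return to $G_b=((s-1)I-E)^{-1}$ from~\eqref{eq:examples}, which is stabilized by $K=-2I$. With $M_i=\frac{s-1}{s+1}$ and $N_i=\frac{1}{s+1}$, formula~\eqref{eq:factors} gives
\[
N=\frac{1}{s+1}I+\frac{1}{(s+1)^2}E,\qquad M=I-2N .
\]
The realization~\eqref{eq:realization} becomes
\begin{align*}
\dot x_j&=x_j+u_j,\quad \dot z_j=x_j-z_j, & y_j&=x_j && (j=1,2),\\
\dot x_i&=x_i+2(z_1+z_2)+u_i, & y_i&=x_i+z_1+z_2 && (i=3,4).
\end{align*}
Like the column realization of $G_b$ itself, it has six states. The two redundant modes now lie at $s=-1$, where they do no harm.

\section{Concluding Remarks}\label{sec:conclusion}

The proof rests on the two formulas \eqref{eq:factors} and~\eqref{eq:realization}. It allows both $G$ and $K$ to be unstable, to have direct feedthrough, and to have rectangular or empty blocks. Transitivity of the graph keeps the formulas structured, and triangularity lets coprimeness be checked one node at a time.

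A general procedure for constructing structured realizations is asked for at the end of~\cite{lkr}. The two formulas give one for every system for which a structured stabilizing controller is known. The outcome need not be minimal, as the example shows, and we make no claim about systems that are $\Sc$-realizable without being $\Sc$-stabilizable.

\begin{thebibliography}{9}

\bibitem{dgs}
J.~C. Doyle, T.~T. Georgiou, and M.~C. Smith.
The parallel projection operators of a nonlinear feedback system.
\emph{Systems \& Control Letters}, 20:79--85, 1993.

\bibitem{jb}
E.~Jensen and B.~Bamieh.
On structured-closed-loop versus structured-controller design: the case of relative measurement feedback.
arXiv:2008.11291, 2020.

\bibitem{lkr}
L.~Lessard, M.~Kristalny, and A.~Rantzer.
On structured realizability and stabilizability of linear systems.
In \emph{American Control Conference}, 2013. arXiv:1212.1839.

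\bibitem{qi}
X.~Qi, M.~V. Salapaka, P.~G. Voulgaris, and M.~Khammash.
Structured optimal and robust control with multiple criteria: a convex solution.
\emph{IEEE Transactions on Automatic Control}, 49(10):1623--1640, 2004.

\bibitem{quadrat}
A.~Quadrat.
The fractional representation approach to synthesis problems: an algebraic analysis viewpoint. Part II: Internal stabilization.
\emph{SIAM Journal on Control and Optimization}, 42(1):300--320, 2003.

\bibitem{rantzer}
A.~Rantzer.
Realizability and internal model control on networks.
arXiv:1812.07748, 2018.

\bibitem{sm}
\c{S}.~Sab\u{a}u and N.~C. Martins.
Stabilizability and norm-optimal control design subject to sparsity constraints.
arXiv:1209.1123, 2012.

\bibitem{ve}
A.~S.~M. Vamsi and N.~Elia.
Optimal distributed controllers realizable over arbitrary networks.
\emph{IEEE Transactions on Automatic Control}, 61(1):129--144, 2016.

\bibitem{zdg}
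K.~Zhou, J.~C. Doyle, and K.~Glover.
\emph{Robust and Optimal Control}.
Prentice Hall, 1996.

\end{thebibliography}

\end{document}
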